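# A Sharp Threshold for the Value of Unlabeled Data in Random Concept Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The label-complexity gap of a concept class is the factor by which a supervised PAC-learner must fall behind a learner who knows the domain distribution. Darnstädt, Simon and Szörényi allowed the supervised learner twice the error and bounded the gap by $O(\log n)$ for classes of $n$ concepts. They showed that it is unbounded for Boolean literals, and asked which other classes behave in this way. We answer this question for random classes, in the realizable setting with small accuracy and confidence parameters. Let each of $n$ concepts contain each of $n$ points independently with a fixed probability $p\le 1/2$. With high probability the gap is $\Theta(\log n)$ if $p<1/4$, and $\Theta(\log\log n)$ if $p>1/4$. If the supervised learner is allowed $\alpha\ge2$ times the error, the threshold moves to $1/(2\alpha)$. For $p=1/2$ and a sufficiently large constant $\alpha$, we determine the order of the gap for every domain size $N$. It is unbounded exactly when $N/\log n$ is unbounded.

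**Keywords and phrases** semi-supervised learning, label complexity, random concept classes, threshold phenomena

## 1 Introduction

A PAC-learner for a concept class $C$ receives independent samples from a distribution $P$, labeled by a target concept from $C$. With probability greater than $1-\delta$ it must return a hypothesis of error less than $\varepsilon$. Unlabeled samples can at best reveal $P$. Following Ben-David, Lu and Pál [2], one therefore measures their value by comparing a single supervised learner, distribution by distribution, with the best learner that knows $P$. For finite classes the following is known:

- A supervised learner can stay within a constant factor for most pairs of a target and a distribution [6].
- For all pairs, a factor $O(\log|C|)$ suffices if the supervised learner may have twice the error. No universal constant suffices, as the $n$ literals over $\{0,1\}^n$ show. Both results are due to Darnstädt, Simon and Szörényi [7].
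- Golovnev, Pál and Szörényi [9] proved that the factor is $\Theta(\log n)$ for the literals, and that there is no gap for the class of all functions.
- Dughmi and Pour [8] avoid such lower bounds by competing only with guarantees that can be certified from unlabeled data. We keep the original benchmark.

The two classes treated in [9] are opposite extremes. One has $2^n$ points for $n$ concepts, and the other has $2^N$ concepts for $N$ points. In their final remarks, the authors of [7] ask which classes resemble the literals, and for which classes their upper bound is tight. We study these questions for a typical class. Only the class is random: the distribution and the target are chosen afterwards by an adversary.

**Main Results:**

Let $m_{C,P}(\varepsilon,\delta)$ be the number of labeled samples needed by the best learner that knows $P$. For a supervised learner $\mathcal A$, let $m^{\mathcal A}_{C,P}(\varepsilon,\delta)$ be the smallest sample size from which on $\mathcal A$ meets the PAC-criterion under $P$ for all targets. Learners know $C$ and may be randomized and improper. For $\alpha\ge2$, the *gap* $\Gamma_\alpha(C,\delta)$ is the infimum of all $k$ for which some supervised learner $\mathcal A$ satisfies

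$$m^{\mathcal A}_{C,P}(\alpha\varepsilon,\delta)\le k\cdot m_{C,P}(\varepsilon,\delta)\qquad\text{for all }P\text{ and all }0<\varepsilon\le \frac1{4\alpha}.$$

The comparison made in [7] corresponds to $\alpha=2$.

The random class $C(n,N,p)$ consists of concepts $c_1,\dots,c_n$ over $N$ points, where the values $c_i(x)$ are independent and equal to 1 with probability $p$. By symmetry we always take $0<p\le1/2$. "With high probability" (w.h.p.) refers to $n\to\infty$, and $N$ may depend on $n$. Our first result locates a threshold in $p$.

▶ **Theorem 1.** *Fix $\alpha\ge2$ and $p$, and fix $\delta>0$ sufficiently small in terms of them. Then w.h.p. the class $C=C(n,n,p)$ satisfies*

$$\Gamma_\alpha(C,\delta)=\begin{cases}\Theta(\log n)&\text{if }p<1/(2\alpha),\\ \Theta(\log\log n)&\text{if }p>1/(2\alpha).\end{cases}$$

Theorem 1 is the case $N=n$ of the next two results, which are proved in Sections 3.1 and 3.2. Throughout the paper,

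$$t=\log\left(4+\frac{N}{\log n}\right).$$

▶ **Theorem 2.** *Fix $\alpha\ge2$, $p$ and $\delta\le1/4$, and let $C=C(n,N,p)$.*

1. *If $p<1/(2\alpha)$ and $N/\log n$ exceeds a constant depending on $\alpha$ and $p$, then w.h.p. $\Gamma_\alpha(C,\delta)=\Theta(\log n)$.*
2. *For every $N$, w.h.p. $\Gamma_\alpha(C,\delta)=\Omega(\log\min\{n,t\})$.*

▶ **Theorem 3.** *Fix $\alpha\ge2$ and $p>1/(2\alpha)$. There is $\delta_0>0$ such that, for every $N$, w.h.p. the class $C=C(n,N,p)$ satisfies $\Gamma_\alpha(C,\delta)=O(\log\log(nN))$ for all $\delta\le\delta_0$. The hidden constant depends only on $\alpha$ and $p$.*

These bounds no longer match when there are very many concepts on a small domain. For unbiased classes and larger $\alpha$, Section 3.3 shows that the lower bound is always the correct one.

▶ **Theorem 4.** *There are absolute constants $\alpha_0$ and $\delta_0>0$ with the following property. Fix $\alpha\ge\alpha_0$ and $\delta\le\delta_0$. For every $N$, w.h.p. the class $C=C(n,N,1/2)$ satisfies*

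$$\Gamma_\alpha(C,\delta)=\Theta(\log\min\{n,t\}).$$

*The constant in the upper bound is absolute.*

We point out some consequences.

- Taking $p=1/2$ in Theorem 1 shows that almost every class of $n$ concepts over $n$ points has an unbounded gap. This gap is, however, exponentially smaller than the bound of [7]. Below density $1/4$ that bound is tight.
- The classes on both sides of the threshold have the same size, the same domain and VC-dimension $\Theta(\log n)$.
- The position of the threshold has a short explanation. Suppose that the samples leave a region of mass $w$ unexplored. Knowing $P$ can bring the error there down to about $pw$, whereas the better constant label gives at most $w/2$. The threshold is where $\alpha p=1/2$.
- Theorem 4 interpolates between the two classes of [9]. For $N\ge4^n$ the random class is w.h.p. the class of literals, with repeated points. For $N\le\frac12\log n$ it is w.h.p. the class of all functions.
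- The lower bounds do not need exact knowledge of $P$. On the distributions that we construct, a finite unlabeled sample gives the same savings.

## 2 Notation and Known Facts

We write $\log$ for the binary logarithm and $X$ for the finite domain. Concepts are identified with subsets of $X$. The *distance* of $c$ and $c'$ is $P(c\oplus c')$, where $\oplus$ is the symmetric difference. A hypothesis is *$\varepsilon$-accurate* if its distance from the target is less than $\varepsilon$. The *missing mass* of a set $S$ is $P(X\setminus S)$. Members of a random class are counted with multiplicity.

### 2.1 Tools from Probability Theory

Let $Y$ be binomial with $r$ trials and mean $\mu$, and let $0<\eta\le1$. We use the Chernoff bounds

$$\Pr[Y\le\mu/2]\le e^{-\mu/8},\qquad \Pr[|Y-\mu|>\eta\mu']\le2e^{-\eta^2\mu'/3}\quad(\mu'\ge\mu).$$

We also use Hoeffding's bound $e^{-2\eta^2r}$ for a one-sided deviation by $\eta r$.

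Suppose that a counting process with bounded intensity $\lambda_s$ makes $Z$ jumps in a finite time interval. Its exponential supermartingale (see [5]) gives, for every real $\theta$,

$$\mathbb E\exp\Big(\theta Z-(e^\theta-1)\int\lambda_s\,ds\Big)\le1.\tag{1}$$

### 2.2 Tools from Learning Theory

The next lemma is the two-concept argument behind the upper bound of [7], in the form that we need.

▶ **Lemma 5.** *Let $\delta\le1/4$ and $m\ge m_{C,P}(\varepsilon,\delta)$.*

1. *If two concepts have distance $\Delta\ge2\varepsilon$, then $(1-\Delta)^m<\sqrt\delta$.*
2. *Let $V\subseteq C$ contain the target. With probability at least $1-\delta^2$, every member of $V$ that is consistent with $(2\lceil\log|V|\rceil+4)m$ fresh samples is $2\varepsilon$-accurate.*
3. *If $r\le1/2$ and $m\le\ln(1/\delta)/(4r)$, then no two concepts have distance in $[2\varepsilon,r]$.*

**Proof.** Choose the target uniformly from the two concepts. If no sample separates them, any learner fails with probability at least $1/2$. Hence $(1-\Delta)^m<2\delta\le\sqrt\delta$. The second statement follows by a union bound. The third follows from $(1-r)^m\ge e^{-2rm}\ge\sqrt\delta$. ◀

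Call $m$ *sufficient* if $m\ge\max\{1,m_{C,P}(\varepsilon,\delta)\}$. To prove $\Gamma_\alpha(C,\delta)\le k$, it is enough to give a supervised procedure that takes $m$ as a parameter, draws $km$ samples, and succeeds whenever $m$ is sufficient. Indeed, given $M\ge k$ samples, we run it with $m=\lfloor M/k\rfloor$. Given fewer, we return any concept, which is $2\varepsilon$-accurate if $m_{C,P}(\varepsilon,\delta)=0$. In particular, Lemma 5 gives

$$\Gamma_\alpha(C,\delta)=O(\log|C|).\tag{2}$$

We also need the one-inclusion predictor.

▶ **Lemma 6** ([10]). *Let $V$ have VC-dimension at most $D$. There is a deterministic rule that maps every set $S$, labeled by a target $c\in V$, to a hypothesis $g_S$ with the following properties. At each point, $g_S$ agrees with some member of $V$ that is consistent with the labels. Moreover, the set $W(S)=\{x\in S: g_{S\setminus\{x\}}(x)\ne c(x)\}$ has at most $D$ elements.*

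## 3 The Gap of a Random Class

We assume throughout that $n$ is sufficiently large.

### 3.1 Proof of Theorem 2

As in [7, 9], the adversary makes one concept heavy and keeps the others light. The arguments given there use full independence of the literals. Approximate pairwise independence turns out to be enough. To show this, we borrow the correlation count familiar from statistical query lower bounds [4].

▶ **Lemma 7.** *For all $q\in(0,1/2]$ and $\beta\in(0,1/2)$ there is $\eta>0$ with the following property. Let $\mu$ be a distribution and let $c_1,\dots,c_k$ be concepts, $k\ge2$. Suppose that, for all $i\neq j$, the four probabilities $\mu[c_i=a,c_j=b]$ are within $\eta$ of their values for independent Bernoulli($q$) variables. Put*

$$P_i=\tfrac12\mu(\cdot\mid c_i)+\tfrac12\mu(\cdot\mid X\setminus c_i).$$

1. *We have $P_i(c_i)=1/2$, and $P_i(c_j)<q+\beta$ for $j\ne i$.*
2. *Let $\nu$ be a distribution supported outside $c_1\cup\dots\cup c_k$, let $0<w\le1$, and put $Q_i=(1-w)\nu+wP_i$. Let $k$ be large in terms of $q$ and $\beta$. For every supervised learner with at most $\ln k/(8w\ln(2/q))$ samples, there is $i$ such that, on target $c_i$ under $Q_i$, its error is at least $w(1/2-\beta)$ with probability at least $1/2$.*

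**Proof.** In $L^2(\mu)$, consider the functions $\varphi_i(x)=(2c_i(x)-1)P_i(x)/\mu(x)$. Both $P_i(c_j)$ and $\langle\varphi_i,\varphi_j\rangle$ are continuous functions of the four probabilities. Under independence they equal $q$ and $0$, respectively. For small $\eta$ we therefore obtain the first statement, as well as

$$\langle\varphi_i,\varphi_j\rangle\le2\beta^2\quad(i\ne j),\qquad P_i\le\mu/q,\qquad\|\varphi_i\|^2\le1/q.$$

Say that a hypothesis $f$ *serves* $i$ if $P_i(f\oplus c_i)<1/2-\beta$. This is equivalent to $\langle\varphi_i,2f-1\rangle>2\beta$. Suppose that $f$ serves $s$ indices. The Cauchy-Schwarz inequality, applied to the sum of the corresponding $\varphi_i$, gives $4\beta^2s^2\le s/q+2\beta^2s^2$. Thus $s\le1/(2q\beta^2)$.

Let $r=\lfloor\ln k/(2\ln(2/q))\rfloor$. The law of a sample from $P_i$ labeled by $c_i$ is pointwise at most $2/q$ times the law of a sample from $\mu$ labeled by a fair coin. The latter law does not depend on $i$. So a learner with $r$ labeled samples from $P_i$ serves $i$ with probability, averaged over $i$, at most

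$$\frac{(2/q)^r}{2q\beta^2k}\le\frac1{2q\beta^2\sqrt k}<\frac14.\tag{3}$$

Now suppose that a learner violates the second statement. Its draws from $\nu$ have label 0 and can be simulated without knowing $i$. By Markov's inequality, it needs more than $r$ draws from $P_i$ with probability at most $1/4$. The simulation therefore serves every $i$ with probability at least $1/4$, which contradicts (3). ◀

**Proof of the first part of Theorem 2.** The upper bound is (2). For the lower bound, choose $\theta$ and $\beta>0$ with

$$\max\{p,1/(3\alpha)\}<\theta<1/(2\alpha),\qquad p+\beta\le\theta,\qquad\alpha\theta\le1/2-\beta.$$

Let $\mu$ be uniform on $X$, and take $\eta$ from Lemma 7 for $q=p$. If $N\ge2\eta^{-2}\ln n$, Hoeffding's bound shows that w.h.p. all $n$ concepts satisfy the assumption of that lemma. Fix a point $x_0$ and let $\nu$ be the point mass at $x_0$. W.h.p. at least $n/3$ concepts vanish at $x_0$. We apply the second statement of Lemma 7 to these, with any $\varepsilon\le1/(4\alpha)$ and $w=\varepsilon/\theta\le3/4$. Since $\alpha\varepsilon\le w(1/2-\beta)$, every supervised learner needs $\Omega(\log(n)/w)$ samples under some $Q_i$.

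A learner that knows $Q_i$ returns $c_i$ if it is consistent. Otherwise it returns $\{x_0\}$ or $\emptyset$, according to the label of $x_0$. For a target $c_j$ with $j\ne i$ we have

$$Q_i(c_j\setminus\{x_0\})<\varepsilon,\qquad Q_i(c_i\oplus c_j)\ge w/4,\qquad Q_i(x_0)\ge1/4.$$

Hence $O(1/w)$ samples suffice for fixed $\delta$. ◀

For larger $p$ the literal structure is available only on a few concepts. A hard subclass does not by itself give a gap, because the learner that knows $P$ must also handle all other targets. We therefore put most of the mass on points that identify those other targets and say nothing about the subclass.

**Proof of the second part of Theorem 2.** Put

$$R=\frac N{\log n},\qquad k=\min\left\{n,\left\lfloor\frac{\log R}{2\log(1/p)}\right\rfloor\right\}.$$

A point mass on a point where two concepts differ shows that the gap is at least 1. We may thus assume that $k$, and hence $R$, exceeds any given constant. Then $\log k=\Theta(\log\min\{n,t\})$.

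Each of the $2^k\le\sqrt R$ possible values of $(c_1(x),\dots,c_k(x))$ is expected at no fewer than $Np^k\ge\sqrt R\log n$ points. W.h.p. each value occurs at $\frac12\sqrt R\log n$ points or more. So there is a distribution $\mu$ under which $c_1,\dots,c_k$ are independent Bernoulli($q$) variables, where we set $q=\beta=1/(8\alpha)$.

Let $X_0$ be the set on which $c_1,\dots,c_k$ all vanish, and let $\nu$ be uniform on $X_0$. Now expose $c_{k+1},\dots,c_n$. Two concepts that are not both among the first $k$ differ at each point of $X_0$ independently with probability at least $p$. Except with probability $n^2e^{-p|X_0|/8}=o(1)$, all such pairs have $\nu$-distance at least $p/2$.

Take $w=1/\log n$ and $\varepsilon=w/(4\alpha)$. By Lemma 7, every supervised learner needs $\Omega(\log(k)/w)$ samples for accuracy $\alpha\varepsilon$ under some $Q_i$.

A learner that knows $Q_i$ returns a consistent concept among $c_i,c_{k+1},\dots,c_n$ if there is one, and $\emptyset$ otherwise. After $m$ samples, a wrong candidate survives with probability at most $ne^{-mp/4}+e^{-mw/4}$. This is below $\delta$ for some $m=O(1/w)$. If the target is not a candidate, then $\emptyset$ has error less than $w(q+\beta)=\varepsilon$. So the gap is $\Omega(\log k)$. ◀

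In both proofs the learner uses $Q_i$ only through the index $i$. Among the $k$ concepts to which the second statement of Lemma 7 was applied, $c_i$ has mass $w/2$ and the others have mass at most $w/4$. Hence $O(\log(k/\delta)/w)$ unlabeled samples can replace the knowledge of $Q_i$.

### 3.2 Proof of Theorem 3

Put $L=\ln(nN)$ and $B=L^3$. If $n\le B$, the theorem follows from (2). Otherwise let $h$ be the largest integer with $n(1-p)^h\ge B$, so that $h\le L/p$. Fix constants

$$\frac1{2\alpha}<\rho<p'<p,\qquad\gamma=p'-\rho,\qquad\kappa=\frac{\ln(1-p)}{\ln p}\in(0,1],\qquad\delta_0=(\gamma/4)^2.$$

The *fiber* of a labeling of a set $S$ consists of the concepts that agree with that labeling.

▶ **Lemma 8.** *W.h.p. the following holds.*

1. *Every fiber over $h+1$ points has at most $2B$ members.*
2. *Every fiber over a set $S$ of at most $h$ points whose expected size is at least $B$ is nonempty. At every $x\notin S$, each label is taken by at least a fraction $p'$ of its members.*

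**Proof.** Choose $\eta\in(0,1)$ with $p(1-\eta)/(1+\eta)\ge p'$. The size of a fiber is binomial, say with mean $E$. It deviates from $E$ by more than $\eta\max\{E,pB\}$ with probability $e^{-\Omega(L^3)}$. There are at most $(2N+1)^{h+1}=e^{O(L^2)}$ fibers over at most $h+1$ points, so w.h.p. no such deviation occurs.

The first statement follows because $E\le n(1-p)^{h+1}<B$ there. For the second, note that prescribing the label of $x$ multiplies the expected size by at least $p$. ◀

Fix a class with these properties. The next lemma extends the missing-mass argument that [9] uses for the class of all functions.

▶ **Lemma 9.** *Let $m$ be sufficient, let $A$ be a set of at most $h$ points, and let $S$ be the set of points in $m$ fresh samples. With probability at least $1-\delta/\gamma$,*

$$|S\setminus A|>\kappa(h-|A|)\qquad\text{or}\qquad P(X\setminus(A\cup S))<\varepsilon/\rho.$$

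**Proof.** Choose the target uniformly among the concepts that vanish on $A$. Such concepts exist by Lemma 8. Run a learner that knows $P$ and succeeds with $m$ samples. Condition on its coins and on a labeled sample for which both inequalities fail.

The target is then uniform on a fiber over $A\cup S$. This set has at most $h$ points. Since $p^\kappa=1-p$, the expected size of the fiber is at least

$$n(1-p)^{|A|}p^{|S\setminus A|}\ge n(1-p)^h\ge B.$$

Let $w\ge\varepsilon/\rho$ be the missing mass of $A\cup S$. The learner's error outside $A\cup S$ lies in $[0,w]$, and by Lemma 8 its mean is at least $p'w$. It is therefore at least $\rho w\ge\varepsilon$ with probability at least $\gamma$. The learner fails with probability less than $\delta$, so the lemma follows. ◀

**Proof of Theorem 3.** Let $m$ be sufficient and $\delta\le\delta_0$. Call a set *saturated* if it has more than $h$ points or missing mass less than $\varepsilon/\rho$. Put $k=\lceil\ln(h+1)/\kappa\rceil+4=O(\log L)$.

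The supervised learner first draws $2k$ batches of $m$ samples. Let $A$ denote the set of points seen so far. Call a batch *good* if $A$ is already saturated or if the conclusion of Lemma 9 holds for the batch. While $A$ is not saturated, a good batch either saturates it or reduces the integer $h-|A|$ to strictly less than $1-\kappa$ times its value. So $k$ good batches saturate $A$. The probability that $k$ batches are bad is at most $(4\delta/\gamma)^k\le\delta^2$. From now on we assume that the set $A$ reached in this phase is saturated.

Next the learner draws $O(m\log B)$ further samples, with a sufficiently large constant, and picks a concept $f$ that is consistent with everything seen. It then distinguishes two cases, which depend only on $m$, $\varepsilon$ and $\delta$.

**Case 1:** $m\le\rho\ln(1/\delta)/(4\varepsilon)$.
The learner returns $f$. If $|A|>h$, at most $2B$ concepts survived the first phase. By Lemma 5, $f$ is then $2\varepsilon$-accurate with probability at least $1-\delta^2$. If $|A|\le h$, the error of $f$ is less than $\varepsilon/\rho\le1/2$. By the third part of Lemma 5, it is then less than $2\varepsilon$.

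**Case 2:** $m>\rho\ln(1/\delta)/(4\varepsilon)$.
Let $f_0$ and $f_1$ extend the observed labels on $A$ by the constants 0 and 1. If $|A|\le h$, one of them has error less than $\varepsilon/(2\rho)$. If $|A|>h$, a union bound over $2B$ concepts shows that $f$ has error less than $\varepsilon\le\varepsilon/(2\rho)$ with probability at least $1-\delta^2$.

The learner returns whichever of $f,f_0,f_1$ does best on $O(\ln(1/\delta)/\varepsilon)=O(m)$ fresh samples. Since $1/(2\rho)<\alpha$, the Chernoff bounds show that this choice is $\alpha\varepsilon$-accurate with probability at least $1-\delta^2$.

In both cases the learner uses $O(m\log L)$ samples and fails with probability at most $3\delta^2<\delta$. ◀

### 3.3 Proof of Theorem 4

In view of Theorem 2 and (2), it remains to prove the upper bound $O(\log t)$. Put $d=\lfloor\log n\rfloor$. If $t\ge\sqrt d$, then $\ln(nN)=O(t^2)$, and Theorem 3 with $\alpha=2$ gives the bound. So let $t<\sqrt d$.

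Adding points to the domain cannot decrease the gap, since they may receive mass 0. We may therefore assume $N\ge2d$, which changes $t$ by at most a constant. We use Section 3.2 with $p=1/2$, $\rho=1/3$ and $p'=5/12$. Then $\kappa=1$, $B=\Theta(d^3)$ and $h=d-\Theta(\log d)$. All hidden constants in this section are absolute.

The proof rests on a comparison of fibers over about $d+j$ points. Every such fiber has $O(td/j)$ members, while every configuration of $d/(4j)$ concepts occurs somewhere in the class. The learner that knows $P$ must handle all these configurations, so the supervised learner has only a factor $t$ in size to make up. The proof has four stages:

1. We establish the two properties of fibers.
2. We show that $O(m)$ samples leave few consistent concepts or little missing mass.
3. We bound the effect of points that these samples are likely to miss.
4. We assemble the learner.

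**Stage 1.**

▶ **Lemma 10.** *There is a constant $K\ge2^{12}$ such that w.h.p. the following holds for all integers $j\in[\sqrt d,d]$.*

**(U)** *Let $S,J$ be disjoint sets with $|S|=h+1$ and $|J|=j$, and let $u$ be a labeling of $S\cup J$. At most $Ktd/(2j)$ concepts agree with $u$ on $S$ and differ from $u$ on at most $j/8$ points of $J$.*

**(E)** *Let $|A|\le d+j$ and $a_1,\dots,a_s\in\{0,1\}^A$, where $s\le d/(4j)$. There are $u\in\{0,1\}^A$ and $s$ concepts with distinct indices whose restrictions to $A$ are $u\oplus a_1,\dots,u\oplus a_s$.*

**Proof.** (U) By Hoeffding's bound, the expected number of such concepts is at most $Be^{-9j/32}\le e^{-j/4}$. Their number therefore exceeds $Ktd/(2j)$ with probability at most $e^{-Ktd/8}$. The domain has at most $(eN/d)^d=2^{O(td)}$ subsets of size at most $d$. So there are $2^{O(td)}$ choices of $(j,S,J,u)$, and a large $K$ suffices.

(E) Enlarging $A$, assume $|A|=d+j$. Take $s$ disjoint groups of $\lfloor n/s\rfloor\ge2^d/(2s)$ concepts. Put $U_0=\{0,1\}^A$. Let $U_i$ consist of those $u\in U_{i-1}$ for which $u\oplus a_i$ is the restriction of a concept in group $i$. We need $U_s\ne\emptyset$.

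Expose group $i$ one concept at a time. Until half of $U_{i-1}$ has been collected, each concept contributes a new element with probability at least $|U_{i-1}|2^{-d-j-1}$. Thus $|U_i|$ stochastically dominates the minimum of $|U_{i-1}|/2$ and a binomial variable whose mean is at least

$$\frac{2^{-j}|U_{i-1}|}{4s}\ge2\cdot2^{-2j}|U_{i-1}|.$$

By induction and the Chernoff bound, $|U_i|\ge2^{d-2ji}\ge2^{d/2}$ for all $i\le s$, except with probability $s\exp(-2^{d/2}/4)$. There are only $2^{O(d^2)}$ choices of $j$, $A$ and $a_1,\dots,a_s$. ◀

Fix a class satisfying Lemmas 8 and 10. Fix also $P$, $\varepsilon$, $\delta\le\delta_0$ and a sufficient $m$. Let $\tau_j$ be the mass outside the $h+j$ heaviest points.

▶ **Lemma 11.** *Let $j\in[\sqrt d,d]$ be an integer with $\tau_j>0$, let $|S|=h+1$, and let $c\in C$. At most $Ktd/j$ concepts agree with $c$ on $S$ and have distance at most $\tau_j/16$ from $c$.*

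**Proof.** List $X\setminus S$ by decreasing mass and deal its points cyclically into $j$ groups. Every group gets at least a fraction $1/j$ of the mass from position $j$ onward, hence mass at least $\tau_j/j$. Form $J$ by drawing one point from each group, in proportion to $P$.

A concept within distance $\tau_j/16$ of $c$ differs from $c$ on at most $j/16$ points of $J$ in expectation. With probability at least $1/2$ it differs on at most $j/8$ of them. So some $J$ has this property for at least half of the concepts in question, and (U) applies. ◀

**Stage 2.** Let $j^*$ be the largest integer $j\in[\sqrt d,d/16]$ with $\tau_j\ge32\varepsilon$. If there is none, let $j^*=\lceil\sqrt d\rceil$. Put $b=Ktd/j^*$. These quantities appear only in the analysis.

▶ **Lemma 12.** *With probability at least $1-2\delta^2$, after $1800m$ samples the missing mass is less than $3\varepsilon$ or at most $b^{14}$ concepts are consistent.*

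**Proof.** Apply Lemma 9 with $A=\emptyset$ to each of the first four batches of $m$ samples. Except with probability $(\delta/\gamma)^4\le\delta^2$, the missing mass is then less than $3\varepsilon$ or we have seen $h+1$ points. Assume the latter, and let $V_0$ be the fiber of the target over these points. Then $|V_0|\le2B$.

If $\tau_{j^*}<32\varepsilon$, then $j^*=\lceil\sqrt d\rceil$ and $b^{14}\ge2B$, and we are done. So let $\tau_{j^*}\ge32\varepsilon$. Let $r_1\le r_2\le\dots$ be the distances of the members of $V_0$ from the target. We claim that

$$r_i\ge2\varepsilon\quad\text{and}\quad mr_i\ge\frac{\ln i}{896}\qquad\text{for }b^{14}<i\le|V_0|.\tag{4}$$

Put $j=\lceil di^{-1/7}\rceil$. Since $b^{14}<i=O(d^3)$, we have $\sqrt d\le j\le j^*$. Moreover $Ktd/j\le bi^{1/7}<i$. Lemma 11 thus gives $r_i>\tau_j/16\ge2\varepsilon$.

To bound $m\tau_j$ from below we count label sequences, as in [3]. By (E), there are $\lfloor d/(4j)\rfloor\ge i^{1/7}/16$ concepts that agree on the set $A$ of the $h+j$ heaviest points. By Lemma 11 for $j^*$, no hypothesis is $\varepsilon$-accurate for more than $b$ of them. Give the learner that knows $P$ a uniformly random one of these concepts as its target.

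Suppose that at most $\ell=(\log i)/28$ of its $m$ samples fall outside $A$. Then at most $2^\ell$ label sequences are possible, and it succeeds with probability at most

$$\frac{2^\ell b}{i^{1/7}/16}\le16\,i^{-1/28}\le\frac{16}{\sqrt b}\le\frac14.$$

So this event has probability at most $4\delta/3\le1/2$. It follows that $m\tau_j\ge\ell/2$, which proves (4).

By (4) and Lemma 5, the $i$-th member of $V_0$ survives the remaining $1792m+4m$ samples with probability at most $i^{-2}\delta^2$. Summing over $i>b^{14}$ completes the proof. ◀

**Stage 3.** If $j^*=\lfloor d/16\rfloor$, then $b\le17Kt$, and Lemma 5 will suffice. Otherwise the set $A^*$ of the $d+j^*$ heaviest points has missing mass at most $\tau_{j^*+1}<32\varepsilon$. In this case put $v=\lfloor\log(d/(4j^*))\rfloor\ge2$.

▶ **Lemma 13.** *Let $j^*<\lfloor d/16\rfloor$. Every family of at most $v$ disjoint blocks $G\subseteq A^*$, each of mass at least $1/(4m)$, satisfies $\sum_Ge^{-2mP(G)}=O(m\varepsilon+1)$.*

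**Proof.** By (E), there is a labeling $u$ of $A^*$ such that flipping $u$ on any union of blocks gives the restriction of a concept. Choose one concept for each union, and let the target be uniform among them. Consider $m$ samples. Let $Y$ be the number of blocks that they miss, and let $\ell$ be the number of samples outside $A^*$. By Markov's inequality, $\ell\le256m\varepsilon$ with probability at least $7/8$. Put $y=2048m\varepsilon+8$.

Condition on sample points with $Y\ge y$ and $\ell\le256m\varepsilon$, on the labels of the blocks that were hit, and on the coins of the learner that knows $P$. The $2^Y$ remaining targets produce at most $2^\ell$ label sequences. Two targets for which the same hypothesis is $\varepsilon$-accurate differ on fewer than $8m\varepsilon\le Y/4$ blocks. By Hoeffding's bound, the learner succeeds with probability at most $2^\ell e^{-Y/8}\le1/e$. Consequently

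$$\Pr[Y\ge y]\le1/8+2\delta\le1/4.$$

The events of missing two different blocks are negatively correlated, so $\operatorname{Var}Y\le\mathbb EY$. If $\mathbb EY\ge2y$, Chebyshev's inequality would give $\Pr[Y<y]\le1/4$, which is impossible. Hence $\sum_G(1-P(G))^m=\mathbb EY<2y$. Finally, $e^{-2mP(G)}\le(1-P(G))^m$ whenever $P(G)\le1/2$, and at most one block is heavier. ◀

To use this bound we aggregate one-inclusion predictors over time. The aggregation, and its analysis by a forward and a backward martingale, are due to Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [1]. We need a version in which heavy points are discounted exponentially.

▶ **Lemma 14.** *Let $V$ have VC-dimension at most $D$, and let $T>0$. There is a supervised learner, using a Poisson number of samples with mean $2T$, whose hypothesis $g$ is correct wherever all members of $V$ agree. For every distribution $P$, target $c\in V$ and set $H\subseteq X$, it satisfies the following, where*

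$$\sigma=\max_{W\subseteq H,\ |W|\le D}\ \sum_{x\in W}e^{-TP(x)/2}.$$

1. *With probability at least $1-\delta^2$, we have $P(H\cap(g\oplus c))\le(6\sigma+14\ln(1/\delta))/T$.*
2. *If $P(x)\ge1/T$ for all $x\in H$, then $g$ is correct on all of $H$ with probability at least $1-2\sigma$.*

**Proof.** Let samples arrive as a Poisson process of rate 1, and let $S_s$ be the set of points seen by time $s$. The first arrival times of the points are independent and exponential with rates $P(x)$. With the notation of Lemma 6, let $g$ be the pointwise majority of $g_{S_s}$ over $s\in[T,2T]$. We will use the inequality $e^z-1\ge ze^{z/2}$ for $z\geq 0$.

Let $Z$ count the times $s\in(T,2T]$ at which a new point $x\in H$ arrives and belongs to $W(S_s)$. In forward time, this count has intensity $P(H\cap(g_{S_s}\oplus c))$. Let $I$ be the integral of that intensity over $[T,2T]$. By (1) with $\theta=-1$,

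$$\mathbb E\,e^{(1-1/e)I-Z}\le1.$$

In backward time, $S_s$ is a Markov process that loses each of its points $x$ at rate

$$\frac{P(x)}{e^{sP(x)}-1}\le\frac{e^{-TP(x)/2}}T.$$

The count $Z$ records the losses of points of $H\cap W(S_s)$. Its backward intensity is thus at most $\sigma/T$, and (1) with $\theta=1$ gives $\mathbb Ee^Z\le e^{(e-1)\sigma}$.

By the Cauchy-Schwarz inequality, $\mathbb Ee^{(1-1/e)I/2}\le e^{(e-1)\sigma/2}$. Markov's inequality now gives $I\le3\sigma+7\ln(1/\delta)$ with probability at least $1-\delta^2$. The error of the majority on $H$ is at most $2I/T$, which proves the first statement.

For the second statement, independence gives, for $x\in H$ and $s\geq T$,

$$\Pr[g_{S_s}(x)\ne c(x)]=\frac{\Pr[x\in W(S_s)]}{e^{sP(x)}-1}\le\Pr[x\in W(S_s)]\,e^{-TP(x)/2}.$$

So $g_{S_s}$ errs on at most $\sigma$ points of $H$ in expectation, and $g$ errs on at most $2\sigma$. ◀

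**Stage 4.** If $\delta\le1/n$, the learner returns a concept consistent with $6m$ samples. By Lemma 5 it fails with probability at most $n\delta^3\le\delta^2$. If $\delta>1/n$, it draws $1800m$ samples and forms the set $V$ of consistent concepts.

- If $|V|\le(17Kt)^{14}$, it applies the second part of Lemma 5 to $V$. This gives accuracy $2\varepsilon$ with $O(m\log t)$ further samples.
- Otherwise it applies Lemma 14 to $V$ with $T=K'm\log t$, for a large constant $K'$, using a supply of $\lceil4T\rceil$ fresh samples.

Only the second branch remains to be analyzed. Its hypothesis is correct on the points of the first phase, so we are done if their missing mass is less than $3\varepsilon$. By the first step in the proof of Lemma 12, this covers $m\le h$. We may therefore assume $m>h\ge\frac12\ln(1/\delta)$. The supply of samples then runs out with probability $e^{-\Omega(T)}\le\delta^2$.

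By Lemma 12 we may also assume $|V|\le b^{14}$. Then $b>17Kt$, so $j^*<\lfloor d/16\rfloor$ and Lemma 13 applies. The VC-dimension of $V$ is at most $D=14\log b=O(v\log t)$. Let $H_0=\{x\in A^*:P(x)\ge1/(4m)\}$. Splitting a set into $O(\log t)$ parts of at most $v$ points and applying Lemma 13 to singletons, we get

$$\sum_{x\in W}e^{-2mP(x)}=O((m\varepsilon+1)\log t)\qquad\text{for all }W\subseteq H_0,\ |W|\le D.\tag{5}$$

**Case 1:** $m>\ln(1/\delta)/(384\varepsilon)$.
Here $1/m$ and $\ln(1/\delta)/T$ are $O(\varepsilon)$. Pack $A^*\setminus H_0$ greedily into blocks of mass between $1/(4m)$ and $1/(2m)$, leaving mass less than $1/(4m)$. Each block contributes at least $1/e$ to the sum in Lemma 13.

If there are at least $v$ blocks, that lemma gives $v=O(m\varepsilon)$. We take $H=X$ and have $\sigma\le D=O(m\varepsilon\log t)$.

If there are fewer than $v$ blocks, the lemma bounds their number by $O(m\varepsilon)$, so that $P(X\setminus H_0)=O(\varepsilon)$. We take $H=H_0$ and have $\sigma=O(m\varepsilon\log t)$ by (5).

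Either way, the first part of Lemma 14 bounds the error by $O(\varepsilon)$ with probability at least $1-\delta^2$.

**Case 2:** $m\le\ln(1/\delta)/(384\varepsilon)$.
We may assume $\alpha_0\ge48$, so that $96\varepsilon\le1/2$. By Lemma 5, no distance lies in $[2\varepsilon,96\varepsilon]$. By (E) with $s=2$, for every $G\subseteq A^*$ some two concepts have distance in $[P(G),P(G)+32\varepsilon]$. Hence no subset of $A^*$ has mass in $[2\varepsilon,64\varepsilon]$. It follows that the points of $A^*$ lighter than $2\varepsilon$ have total mass less than $2\varepsilon$. Let $H$ consist of the other points of $A^*$. Each of them has mass greater than $64\varepsilon$, and $P(X\setminus H)<34\varepsilon$.

Every $x\in H$ satisfies $e^{-4mP(x)}\le\sqrt\delta$. If $P(x)>1/4$, this follows from $m\ge\frac12\ln(1/\delta)$. If $P(x)\le1/4$, then some distance lies in $[P(x),2P(x)]$, and Lemma 5 gives

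$$e^{-4mP(x)}\le(1-2P(x))^m<\sqrt\delta.$$

In particular $H\subseteq H_0$. Together with (5), this yields

$$\sigma=O(\ln(1/\delta)\log t)\cdot\delta^{T/(16m)-1/4}\le\delta^2/2$$

for large $K'$. By the second part of Lemma 14, the error is less than $34\varepsilon$ with probability at least $1-\delta^2$.

Altogether the learner uses $O(m\log t)$ samples and has error $O(\varepsilon)$, except with probability $4\delta^2<\delta$. Choosing $\alpha_0$ larger than the constant in this error bound proves Theorem 4. ◀

## 4 Final Remarks

An unbounded label-complexity gap needs no special structure: almost every class of $n$ concepts over $n$ points has one. For random classes of this size, the order of the gap is decided by comparing the density with the slack in accuracy. Theorem 1 leaves open the critical density $p=1/(2\alpha)$, where our bounds only place the gap between $\log\log n$ and $\log n$. We also do not know whether Theorem 4 holds for $\alpha=2$, or what its analogue is for biased classes on small domains. Finally, our upper bounds rely on discarding inconsistent concepts, so random classes in the agnostic setting will need a different argument.
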